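# An All-or-Nothing Law for Irreversible Offloading of Generic BERT Backbones in Exact Real Arithmetic

Claude

*Autonomous unpublished manuscript*

***Abstract*—Split learning lets a light Internet of Things (IoT) client hand a Transformer backbone to a server. Systems such as FSLog aim to keep the upload irreversible while removing nearly all client work. We prove that these goals conflict for the data the backbone reads, when evaluation is exact over the reals and secrecy is information-theoretic. The backbone is an $L$-layer BERT encoder of standard proportions whose weights the server knows. Protocols may use private randomness, batching, any number of rounds, and arbitrary piecewise-analytic replies. For almost all weights, inputs, and coins, a correct run obeys two bounds. First, each input window is either locally a function of the server's view, or costs the client as many exponentials and logarithms as $L-4$ layers require. Hiding a single real degree of freedom already incurs this cost. Second, for $L\ge5$, the client's multiplicative cost is at least a constant times the tensor rank of $L$ independent feed-forward matrix products on the hidden tokens. For fixed head size, feed-forward width proportional to the model width $d$, and polynomially many tokens, a protocol that partly hides every window therefore gains at most $d^{o(1)}$ over local evaluation. Approximate evaluation and computational secrecy are not covered.**

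***Index Terms*—Ax–Schanuel theorem, computation offloading, irreversible activation, split learning, tensor rank.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $L,H$ | Numbers of layers and heads. |
| $d,m,w$ | Model width, feed-forward width, window length. |
| $\nu$ | Exponentials in one layer, $mw+Hw(w-1)$. |
| $q,s$ | Client's transcendental and multiplicative costs. |
| $k,\lambda$ | Number of hidden windows and their leakage. |

## I. INTRODUCTION

Fault diagnosis in IoT networks increasingly relies on models that a gateway cannot afford to run, and on logs that its owner will not disclose. Split learning [2] divides the model between a client and a server. FSLog [1] takes this division to its limit. Its client encodes each log window with a small bottleneck network, the server runs the whole BERT [3] backbone, and the reported client computation falls by more than 99.8%. Its experiments then compare attack success and client cost across split points.

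A bottleneck protects only what it discards. Everything the backbone reads is still uploaded. One may hope that masks, secret rotations, shuffling, or further interaction could protect part of this remainder at a modest price. The underlying question is how much computation *any* protocol can offload while keeping the backbone's input irreversible. Three difficulties arise.

1) *Weak Secrecy:* An irreversible protocol may leak almost everything. Arguments that require a transcript independent of the input do not apply.

2) *Reusable Knowledge:* The client may know the weights, preprocess them, and batch many windows. Counting parameters or messages cannot bound its work per window.

3) *Unrestricted Evaluation:* A protocol need not follow the layers of the model or compute any of their activations.

We resolve these difficulties for exact real computation with generic weights and inputs, under Assumptions 1–3 below.

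1) We prove an all-or-nothing law. Each window that retains even one hidden dimension costs more than $(L-4)\nu$ exponentials and logarithms. Local evaluation costs $L\nu$, and full disclosure costs none (Theorem 1).

2) For $L\ge5$, we bound the client's multiplicative cost below by the rank of a direct sum of matrix products (Theorem 2). In the regime of Corollary 1, this matches local evaluation up to $d^{o(1)}$, whatever the exponent of matrix multiplication is.

3) Both bounds hold, with one layer fewer, when the client needs only the classification token (Corollary 2).

*Article Organization:* Section II reviews earlier work. Section III gives the model and the proofs. Section IV examines tightness and scope, Section V treats concrete architectures, and Section VI concludes.

## II. RELATED WORKS

Table I compares the closest results.

**TABLE I. LIMITS ON PRIVATE OFFLOADING AND TRANSFORMER EVALUATION**

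| Work | Secrecy required | Conclusion |
|---|---|---|
| Instance hiding [7] | All but the input length | Impossible for NP-hard problems unless the polynomial hierarchy collapses |
| Single-server retrieval [8] | Whole index | Linear communication |
| Transformer hardness [11] | No server | Direct-sum bounds for attention |
| This article | One dimension per window | Client cost near local cost, for exact real evaluation |

### A. Private Offloading

*1) Protocols and Attacks:* Slalom [4] masks the inputs of linear layers and precomputes the corrections. Braverman and Newman [5] obtain fast private linear algebra from a cryptographic assumption. Inversion attacks such as [6] examine particular split representations. These works do not bound all protocols.

*2) Impossibility Results:* The classical bounds [7], [8] concern essentially complete secrecy. Applebaum, Avron, and Brzuska [9] rule out several primitives for algorithms that use their field as a black box. Nikolaou *et al.* [10] prove that generic language models are injective on token sequences, which concerns the unmodified forward pass.

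### B. Algebraic Lower Bounds

The closest computational result is due to Saha, Xu, Ye, and Yu [11]. They prove an $LHw^{2-o(1)}$ bound for small embeddings under the Strong Exponential Time Hypothesis. For large embeddings, they prove an $LHw^{\omega-o(1)}$ bound for circuits with exponentials and logarithms, provided the matrix multiplication exponent $\omega$ exceeds 2. Their architecture differs from ours, and they have no server. We share their idea, which descends from Baur and Strassen [12], of reaching inner layers by differentiation.

Our main tool is Ax's theorem [13]. The dimension count in Lemma 2 follows the theory of exponential fields [14], and differential algebra was applied to such circuits in [15]. Extracting bilinear algorithms from second-order terms is Strassen's method, and the direct-sum argument in Corollary 1 is Schönhage's; see [16].

To our knowledge, no earlier result bounds the client's work for all interactive Transformer protocols under partial secrecy.

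## III. LOWER-BOUND FRAMEWORK

### A. Workflow and Assumptions

*1) Backbone:* Put $\Pi=I-\mathbf 1\mathbf 1^\top/d$ and $\mathsf N(v)=\Pi v/\|\Pi v\|$. The image of $\mathsf N$ is a sphere $\mathbb S$ of dimension $\bar d=d-2$. Every state is a $d\times w$ matrix $X=\gamma\odot S+\beta$, where $S\in\mathbb S^w$ and each state has its own gain $\gamma$ and shift $\beta$. Gains, biases, softmax, and $\mathsf N$ act column by column. With its own weights, layer $l$ computes

$$P^h=\operatorname{softmax}\big((K^hX^{l-1})^\top(Q^hX^{l-1}+b_Q^h)\big),$$

$$\tilde S^l=\mathsf N\Big(X^{l-1}+\sum_{h=1}^H O^hV^hX^{l-1}P^h+b_O\Big),$$

$$Z^l=U\tilde X^l+b_U,\qquad Y^l=\phi(Z^l),\qquad S^l=\mathsf N(\tilde X^l+GY^l+b_G).$$

Here $K^h,Q^h,V^h,(O^h)^\top$ are $(d/H)\times d$, and $U,G^\top$ are $m\times d$. Let $W$ collect all parameters.

A *window* is the normalized input $S^0$. We describe it by $n=\bar dw$ stereographic coordinates. Converting between these and $X^0$ takes $O(dw)$ rational operations.

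*Assumption 1 (Architecture):* We have $w\ge2$, $H\ge2$, $d/H\ge8$, and $m\ge3d$. The activation is $\phi(z)=z/(1+e^{-p(z)})$, where $p$ is a nonconstant polynomial of degree at most three.

This covers SiLU and the tanh form of GELU. The *exponents* of a layer are its $mw$ numbers $-p(Z_{jt})$ and its $Hw(w-1)$ differences between the score of a key $j<w$ and that of key $w$, for each head and query. There are $\nu$ in total.

*2) Protocols:* The client holds any finite number of windows and a private tape $r$, a real vector drawn from a density.

*Assumption 2 (Client):* The client runs a halting program on real registers. It can apply $+,-,\times,\div,\sqrt{\ },\exp,\log$, branch on signs, send registers, and receive numbers.

*Assumption 3 (Server):* Each received number is a piecewise-analytic function of $W$ and the numbers already sent. That is, its domain is a countable union of Borel sets, on each of which it is the restriction of an analytic function on an open set.

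Program constants, the weights, and any public preprocessing count as received numbers. Any server coins are held fixed. A run is *correct* if the client outputs $X^L$ for every window. Its cost $q$ counts $\exp$ and $\log$. Its cost $s$ counts these together with $\times,\div,\sqrt{\ }$. Additions, branches, communication, and server work are free.

The *type* of a run records its branches and the analytic pieces used by the replies. We treat $\sqrt0$ as a branch followed by a constant. There are countably many types, and each defines a straight-line program that is analytic on an open set.

*Definition 1 (Hidden Window and Leakage):* Fix $W$ and the type of a run. Consider the variations of the windows and tape that leave all sent messages $\mu$ unchanged to first order. A window is *hidden* if some such variation moves it, and *exposed* otherwise. Suppose $k\ge1$ windows are hidden and these variations move them in a space of dimension $kn-\ell$. Their *leakage* is $\lambda=\ell/(kn)\in[0,1)$.

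Outside a null set, the constant rank theorem expresses an exposed window as $g(W,\mu)$ for one of countably many analytic maps $g$ determined by the protocol. The server thus has a list containing the window exactly. Being hidden is a very weak requirement. For almost every $W$, if the windows have a joint density, any window having finite mutual information with the transcript avoids this list, and so is hidden, almost surely.

*3) Local Reduction:* Each normalization fails on a closed submanifold of codimension $d-1$, because its argument contains a free bias. The backbone's domain is therefore connected and has full measure. The generic rank of an analytic matrix on this domain is at least its rank at any single point.

Cover the open set of each type, within this domain, by countably many balls. On each ball, the output is correct either identically or only on a null set. It suffices to treat one ball of the first kind, with $k\ge1$, using generic ranks. We regard exposed windows as part of the tape. Let $x\in\mathbb R^{kn}$ describe the hidden windows, and let $u$ list their $N=kL\nu$ exponents.

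Let $\mathcal M$ be the fraction field of analytic functions of $(W,x,r)$ on the ball. Define:

- $\mathcal T$, the $\mathcal M$-space of vector fields in $(x,r)$ that annihilate every sent message, with $\tau=\dim\mathcal T$;
- $\mathcal C$, the subfield annihilated by $\mathcal T$, which contains $W$ and all sent and received numbers;
- $\mathcal A$, the elements of $\mathcal M$ algebraic over the field generated by $\mathcal C$ and the client's registers.

We use Ax's theorem [13, Theorem 3]. *Let a field of characteristic zero carry a set of derivations $D$ with common constant field $\mathcal C$. Suppose $y_1,\dots,y_a$ are $\mathbb Q$-linearly independent modulo $\mathcal C$, and nonzero elements $E_i$ satisfy $DE_i=E_iDy_i$. Then $\operatorname{trdeg}_{\mathcal C}\mathcal C(y,E)\ge a+\operatorname{rank}(Dy)$.*

An additional element that raises the rank is transcendental over the preceding field. Hence, for any finite tuple $f$,

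$$\operatorname{trdeg}_{\mathcal C}\mathcal C(f,y,E)\ge a+\operatorname{rank}(Df,Dy).\tag{1}$$

### B. What the Client Must Compute

*Lemma 1 (Recovery of Inner Layers):* The field $\mathcal A$ contains the entries of all states, all $Y^l$, and all exponentials $e^u$ of the hidden windows.

*Proof:* We first show that $\mathcal A$ is closed under partial differentiation in $(W,x,r)$. By induction along the program, every partial derivative of a register lies in $\mathcal A$. At a reply $g(W,\mu)$, this uses the fact that the derivatives of $g$, evaluated at $(W,\mu)$, lie in $\mathcal C$.

Choose a maximal subfamily $\psi$ of $(W,\mu)$ with independent differentials, and complete it to a coordinate system. The dual vector fields commute, and those dual to the added coordinates span $\mathcal T$. Every $f\in\mathcal C$ therefore satisfies $df=\sum_i f_i\,d\psi_i$ with $f_i\in\mathcal C$, so its derivatives lie in $\mathcal A$. Algebraic elements are handled by differentiating their minimal polynomials.

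A column of either kind of sublayer has the form

$$X'_t=\gamma\odot S'_t+\beta,\qquad S'_t=\mathsf N(R_t),\qquad R_t=X_t+My_t+b,$$

where $X_t,y_t$ do not depend on $\gamma,\beta,M,b$. Suppose $\Pi X'_t$ has entries in $\mathcal A$. Differentiating in $\gamma$ gives $S'_t$. Differentiating $S'_t$ in $b$ gives

$$\frac{\Pi-S'_tS_t'^\top}{\|\Pi R_t\|},\tag{2}$$

whose trace is $\bar d/\|\Pi R_t\|$. Thus we obtain $\Pi R_t$. The derivative of $S'_t$ in $M_{aj}$ is column $a$ of (2) times $y_{jt}$, which gives $y_t$ and then $\Pi X_t$.

Starting from the output, backward induction gives all states, all $Y^l$, and all $V^hX^{l-1}P^h$. In particular, $e^{-p(Z)}=Z/Y-1$ lies in $\mathcal A$ entrywise.

Differentiating in $V^h$ gives $X^{l-1}P^h$. Fix a query $i$. Let $\kappa_j$ be the first coordinate of key $j$, and put $M_a=\sum_jP^h_{ji}\kappa_j^a$. Then $M_0=1$ and $M_1\in\mathcal A$. The derivative of $M_a$ in the first coordinate of $b_Q^h$ is

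$$M_{a+1}-M_aM_1.\tag{3}$$

Hence all $M_a$ lie in $\mathcal A$. The $\kappa_j$ are distinct elements of $\mathcal A$, so a Vandermonde system gives every $P^h_{ji}$. The attention exponentials are the ratios $P^h_{ji}/P^h_{wi}$. ∎

Each of the client's $q$ transcendental gates relates two registers $v_i$ and $e^{v_i}$. Call an assignment $\xi$ of elements of $\mathcal M$ to the registers *admissible* if:

1) it vanishes on sent and received registers;
2) it obeys the chain rule at arithmetic and square-root gates;
3) whenever $\sum c_iv_i\in\mathcal C$ with $c_i\in\mathbb Q$, both $\sum c_i\xi(v_i)$ and $\sum c_i\xi(e^{v_i})/e^{v_i}$ vanish.

*Lemma 2 (Exponent Transfer):* Every entry of $u$ lies in $\mathcal C+\sum_i\mathbb Qv_i$. Every admissible assignment is the restriction of a $\mathcal C$-derivation $\mathcal A\to\mathcal M$.

*Proof:* Let $v_1,\dots,v_{q_0}$ be a basis of the rational span of the $v_i$ modulo $\mathcal C$. Let $\Xi$ be the $\mathcal M$-space of admissible assignments.

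Impose on $\xi\in\Xi$ the $q_0$ equations $\xi(e^{v_i})=e^{v_i}\xi(v_i)$ for $i\le q_0$. By condition 3), the chain rule then holds at every gate. Let $D$ be the vector field in $(x,r)$ that agrees with $\xi$ on the inputs. Induction shows that $D=\xi$ on every register. At a reply, both vanish because $D$ annihilates the earlier messages. Thus $D\in\mathcal T$, and $\dim\Xi\le\tau+q_0$.

Every $\mathcal C$-derivation restricts to an admissible assignment, since an integer relation $\sum c_iv_i\in\mathcal C$ implies $\prod e^{c_iv_i}\in\mathcal C$. The restriction map is injective.

Let $q_1\ge q_0$ be the rational dimension of $(v,u)$ modulo $\mathcal C$. Lemma 1 and (1), with $f=(x,r)$, give

$$\tau+q_1\le\operatorname{trdeg}_{\mathcal C}\mathcal A\le\dim\Xi\le\tau+q_0.$$

Equality holds throughout, which proves both claims. ∎

### C. What the Server Can Save

By Lemma 2, the only possible savings come from the space of rational relations

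$$\mathcal R=\{c\in\mathbb Q^N:c\cdot u\in\mathcal C\}.$$

We bound its dimension using special parameter values. Call the weights *neutral* if all $O^h,G,b_O,b_G,\beta$ vanish and all gains equal one. Every state then equals $S^0$. Where the first $\bar d$ entries of a token are small, they are local coordinates on $\mathbb S$. Put

$$g=\min\{w-1,\lfloor\bar d/(H+1)\rfloor\}.$$

At neutral weights, a layer admits two kinds of *probe*.

*a) Feed-forward probe:* Choose $\bar d$ neurons and let them read the $\bar d$ coordinates, one each. Set the other rows of $U$ and all $K^h$ to zero. Choose the biases so that $p'\ne0$.

*b) Attention probe:* Choose $g$ of the first $w-1$ tokens. Reserve one block of $g$ coordinates for the keys and a separate block for the queries of each head. Set $U$, the query biases, and all query coordinates to zero. Give the chosen tokens small nonzero multiples of distinct unit vectors as keys, and give the other tokens zero keys.

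In either probe, take an exponent belonging to a chosen neuron or key. Some coordinate of the layer's input changes this exponent, and no other exponent of the layer, to first order.

*Lemma 3 (Independent Exponentials):* The $N$ functions $e^u$ are algebraically independent over $\mathbb R(W,x)$.

*Proof:* Probe one layer, and set $U=K^h=0$ in the others. Each exponent can be varied alone in this way, so the entries of $u$ are linearly independent modulo constants. Apply (1) with all partial derivatives and $f=(W,x)$. The claim follows because $u$ is algebraic over $\mathbb R(W,x,e^u)$. ∎

Let $\delta_f$ be the dimension of the projection of $\mathcal R$ onto the feed-forward coordinates. Put $\delta_a=\dim\mathcal R-\delta_f$.

*Lemma 4 (Few Relations):* We have

$$\delta_f\le\frac{2\ell m}{\bar d},\qquad\delta_a\le\frac{2\ell(w-1)}g.\tag{4}$$

*Proof:* Work over the field $\mathcal K$ generated over $\mathbb R(W,x)$ by the backbone's intermediate values. It is algebraic over $\mathbb R(W,x,e^u)$. Put $J=\partial u/\partial x$ and $\mathcal R_{\mathcal K}=\mathcal R\otimes\mathcal K$, and define

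$$\mathcal V=\{\dot x:cJ\dot x=0\text{ for all }c\in\mathcal R\},\qquad \mathcal Z=\{c\in\mathcal R_{\mathcal K}:cJ=0\}.$$

For $D\in\mathcal T$, the vector $Dx$ satisfies the equations of $\mathcal V$. Hence $\mathcal V$ has codimension at most $\ell$ and projects nontrivially onto every window. Also, $\mathcal Z$ has codimension at most $\ell$ in $\mathcal R_{\mathcal K}$.

Let $t$ range over the tokens of all hidden windows. Call $(l,t)$ *frozen* if every $\dot x\in\mathcal V$ induces zero variation of $\tilde S^l_t$. For $c\in\mathcal Z$, let $\rho^l_t(c)$ be the differential of $\sum_{l'>l}c^{l'}\cdot u^{l'}$ with respect to $S^l_t\in\mathbb S$, holding $c$ fixed.

*Step 1 (Support of the Covectors):* We show that $\rho^l_t(c)=0$ unless $(l,t)$ is frozen.

Suppose otherwise. Some $\dot x\in\mathcal V$ induces a nonzero variation $\eta\in\mathcal K^d$ of $\tilde X^l_t$. Pulling $\rho^l_t(c)$ back through the submersion $\mathsf N$ gives a nonzero covector $\zeta\in\mathcal K^d$.

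For the $m$ neurons at $(l,t)$, write $z_j=Z^l_{jt}$ and $\sigma_j=(1+e^{-p(z_j)})^{-1}$. Their values and slopes are

$$Y_j=z_j\sigma_j,\qquad\phi'_j=\sigma_j+z_jp'(z_j)\sigma_j(1-\sigma_j).$$

Take any $y\in\mathcal K^m$ with $Gy=0$. By Lemma 3, there is a derivation $\partial$ of $\mathcal K$ with $\partial\sigma_j=y_j/z_j$ that annihilates $\mathbb R(W,x)$ and all other exponentials. Since $\partial(GY)=Gy=0$, it annihilates every state and every argument of $\mathsf N$. Among the local derivatives from which the chain rule builds $J$, it changes only these $m$ slopes:

$$\partial\phi'_j=\chi_jy_j,\qquad\chi_j=z_j^{-1}+p'(z_j)(1-2\sigma_j).$$

Differentiate $cJ\dot x=0$. The term containing $\partial\dot x$ vanishes because $cJ=0$. The term containing $\partial c$ vanishes because $\mathcal R$ is rational, so that $\partial c\in\mathcal R_{\mathcal K}$. Writing $U_j$ for a row of $U$ and $G_j$ for a column of $G$, we obtain

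$$0=c(\partial J)\dot x=\sum_j y_j\chi_j(\zeta\cdot G_j)(U_j\eta).$$

This holds for all $y\in\ker G$. Hence some $\theta\in\mathcal K^d$ satisfies

$$\chi_j(\zeta\cdot G_j)(U_j\eta)=\theta\cdot G_j\qquad(1\le j\le m).\tag{5}$$

Rescale $\zeta$ and $\eta$ so that each has a coordinate equal to one, and rescale $\theta$ accordingly. Then $\mathbb R(\zeta,\eta,\theta)$ has transcendence degree at most $3d-2$. Over this field, (5) is a nonzero polynomial equation in each block $(U_j,G_j,\chi_j)$.

On the other hand, $\chi_j$ is affine in $\sigma_j$ with nonzero slope. By Lemma 3, the $m(2d+1)$ entries of these blocks are algebraically independent over $\mathbb R$. Thus

$$m(2d+1)\le3d-2+2dm,$$

which contradicts $m\ge3d$.

*Step 2 (Number of Frozen Pairs):* We claim that for any $a\le w$ pairs $(l,t)$ in one window, the map $S^0\mapsto(\tilde S^l_t)$ has generic rank $\bar da$.

Replace the exponentials in the formulas for the states and Jacobians by independent positive variables $E$. Each minor becomes an analytic algebraic function of $(W,x,E)$, on a domain that is again connected. If it is nonzero, it satisfies a polynomial equation over $\mathbb R[W,x,E]$ with nonzero constant term. By Lemma 3, it then remains nonzero after substituting $E=e^u$. We may therefore test the rank with freely chosen attention matrices.

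Start from neutral weights, but set $K^h=0$ and $\sum_hO^hV^h=I$. Make all tokens equal. Let all heads of layer $l$ use one positive column-stochastic matrix $P_l$. By (2), tangent vectors propagate as

$$d\tilde S^l=dS^0\,T_l,\qquad T_l=\frac{I+P_1}2\cdots\frac{I+P_l}2.$$

We need the $a$ selected columns of the matrices $T_l$ to be independent. This is a Zariski-open condition on tuples $(P_l)$ with unit column sums. To satisfy it, take permutation matrices $T_l$ whose selected columns are distinct, and put $P_l=2T_{l-1}^{-1}T_l-I$ with $T_0=I$. Positive tuples form a nonempty Euclidean-open subset of the same affine space, so one of them also satisfies the condition. This proves the claim.

Since $\mathcal V$ moves every window, each window has fewer than $w$ frozen pairs. These impose independent constraints on $\mathcal V$. Their total number $F$ therefore satisfies $\bar dF\le\ell$.

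*Step 3 (Separation of Layers):* By Steps 1 and 2, requiring all $\rho^l_t(c)$ to vanish imposes at most $\ell$ conditions on $\mathcal Z$. The resulting subspace has codimension at most $2\ell$ in $\mathcal R_{\mathcal K}$. On it, $\rho^0=0$ as well, because $cJ=0$. The chain rule

$$\rho^{l-1}=c^l\frac{\partial u^l}{\partial S^{l-1}}+\rho^l\frac{\partial S^l}{\partial S^{l-1}}$$

shows that the map $c\mapsto(c^l\,\partial u^l/\partial S^{l-1})_l$ vanishes on this subspace. Its generic rank on $\mathcal R$ is thus at most $2\ell$, and so is its rank at every point.

*Step 4 (Averaging Over Probes):* Choose $\delta_f$ feed-forward coordinates and $\delta_a$ attention coordinates onto which $\mathcal R$ projects isomorphically. Apply the same probe in all layers and windows. Each probed coordinate of $c$ can be read from the map of Step 3, so at most $2\ell$ of the chosen coordinates are probed.

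A uniformly random feed-forward probe covers each feed-forward coordinate with probability $\bar d/m$. For attention, the probability is $g/(w-1)$. Taking expectations gives (4). ∎

### D. Computation Lower Bounds

*Theorem 1 (All-or-Nothing Law):* Under Assumptions 1–3, outside a null set of weights, windows, and tapes, every correct run with $k\ge1$ hidden windows and leakage $\lambda$ satisfies

$$q\ \ge\ k(L-4\lambda)\nu\ >\ k(L-4)\nu.$$

*Proof:* Lemma 2 gives $q\ge N-\delta_f-\delta_a$. Assumption 1 gives $\bar d/(H+1)>4$ and $H+1\le3H/2$. Hence

$$\Big\lfloor\frac{\bar d}{H+1}\Big\rfloor\ge\frac45\cdot\frac{\bar d}{H+1}\ge\frac{\bar d}{2H}.$$

Substituting $\ell=\lambda k\bar dw$ into (4) yields

$$\delta_f+\delta_a\le\lambda k\big(2mw+\max\{2\bar dw,\,4Hw(w-1)\}\big)\le4\lambda k\nu.\qquad∎$$

We next bound the linear algebra. Let $L\odot\langle d,m,T\rangle$ denote $L$ independent products of a $d\times m$ matrix with an $m\times T$ matrix. The *rank* of a bilinear map is the least number of rank-one matrices whose span contains all its coordinate matrices. Write $\mathrm R$ for rank over $\mathbb C$.

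*Lemma 5 (Restricted Products):* Over a field of characteristic zero, restrict the second argument of $L'\odot\langle d,m,T\rangle$ to a subspace of dimension at least $L'mT/4$. If the restriction has rank $\varrho$, then $\mathrm R(L'\odot\langle d,m,T\rangle)\le1792\varrho$.

The proof is in the Appendix.

*Theorem 2 (Multiplicative Cost):* There is an absolute constant $c_0>0$ such that, under the hypotheses of Theorem 1 with $L\ge5$,

$$s\ \ge\ c_0\,\mathrm R\big(L\odot\langle d,m,kw\rangle\big).$$

*Proof:* Put $T=kw$ and concatenate the hidden windows, so that $Y^l$ is $m\times T$.

*Step 1 (Free Activations):* Let $\mathcal F$ be generated over $\mathcal C$ by $x$ and the attention exponentials. There are $\delta_a$ independent relations involving only attention exponents, and each puts a power product of their exponentials in $\mathcal C$. Thus

$$\operatorname{trdeg}_{\mathcal C}\mathcal F\le kn+kLHw(w-1)-\delta_a.$$

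All of $x,u,e^u$ are algebraic over $\mathcal F(Y^1,\dots,Y^L)$. By (1), this field has transcendence degree at least $N-\delta_f-\delta_a+kn-\ell$ over $\mathcal C$.

Let $(D_\alpha)$ be a basis of the $\mathcal F$-derivations of $\mathcal A$. Subtracting the two bounds shows that the tuples $(D_\alpha Y^l)_l$ span a subspace $\mathcal Y\subseteq(\mathcal A^{m\times T})^L$ of codimension at most $\delta_f+\ell\le3mT$.

*Step 2 (Mixed Derivatives):* Let $\iota$ range over the entries of $G^1,\dots,G^L$. By Lemma 3, there are $\mathbb R$-derivations $\partial_\iota$ of $\mathcal A$ that send entry $\iota$ to one and annihilate the other weights, $x$, and $e^u$. Define the matrix

$$\mathsf M(f)=(\partial_\iota D_\alpha f)_{\iota,\alpha}.$$

The map $\mathsf M$ is $\mathbb Q$-linear and vanishes on $\mathcal C$. At an algebraic gate with $Df=a_1Df_1+a_2Df_2$, we have

$$\mathsf M(f)=a_1\mathsf M(f_1)+a_2\mathsf M(f_2)+\partial a_1\otimes Df_1+\partial a_2\otimes Df_2.\tag{6}$$

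The two corrections have rank at most one, and they vanish for additions.

View the backbone as an algebraic program with inputs $W,x,e^u$. This program need not compute attention scores. Weights other than $G$ and attention probabilities are annihilated by all $D_\alpha$ and $\partial_\iota$, so multiplying by them produces no correction. Normalizations, activations, and the values $p(Z)$ produce $O(LmT)$ corrections. The remaining products satisfy

$$\mathsf M\big((G^lY^l)_{at}\big)=\sum_jG^l_{aj}\mathsf M(Y^l_{jt})+\mathsf B^l_{at},\qquad \mathsf B^l_{at}=\sum_j\partial G^l_{aj}\otimes DY^l_{jt}.\tag{7}$$

Let $\mathcal N$ be the $\mathcal A$-span of the client's corrections, the $O(LmT)$ corrections above, and the matrices $\partial E\otimes DE$ for all client and backbone exponentials $E$. The last matrices vanish for attention exponentials. Hence $\mathcal N$ has $2s+O(LmT)$ generators of rank at most one.

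If $\prod E_i^{c_i}\in\mathcal C$ with integer $c_i$, differentiating $\sum c_iDE_i/E_i=0$ gives

$$\sum_i c_i\mathsf M(E_i)/E_i\in\mathcal N.\tag{8}$$

*Step 3 (Isolation of the Products):* Let $\pi$ be any linear functional vanishing on $\mathcal N$. By (6) and (8), $\pi\circ\mathsf M$ is admissible on the registers. By Lemma 2, it agrees there with a $\mathcal C$-derivation $D'$. Put $\varepsilon=\pi\circ\mathsf M-D'$.

The first claim of Lemma 2 and (8) give $\varepsilon(u)=\varepsilon(e^u)=0$. Moreover, $\varepsilon$ obeys the chain rule in the backbone program, except for the extra terms $\pi(\mathsf B^l_{at})$ from (7). Since $p'(Z^l_{jt})\ne0$ and $U$ is injective, we obtain

$$\varepsilon(Z^l)=0,\qquad\varepsilon(Y^l)=0,\qquad\varepsilon(\tilde X^l)=0$$

for every $l$.

With the attention probabilities held fixed, the differential of $S^l\mapsto\tilde S^{l+1}$ is generically injective on tangent vectors, because it is the identity at neutral weights. Hence $\varepsilon(S^l)=0$ for $l<L$. By (2) and (7), $\pi$ annihilates every entry of

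$$(\Pi-S^l_tS_t^{l\top})\,\mathsf B^l_{\cdot t}\qquad(l<L).$$

As $\pi$ was arbitrary, these entries belong to $\mathcal N$. The two remaining components, $\mathbf1^\top\mathsf B^l_{\cdot t}$ and $S_t^{l\top}\mathsf B^l_{\cdot t}$, are each sums of $m$ matrices of rank at most one. All $\mathsf B^l_{at}$ with $l<L$ therefore lie in the span of $2s+O(LmT)$ rank-one matrices.

*Step 4 (Rank Comparison):* These matrices describe $(L-1)\odot\langle d,m,T\rangle$, with its second argument restricted to the projection of $\mathcal Y$. That projection has dimension at least $(L-4)mT\ge(L-1)mT/4$, so Lemma 5 applies. Passing from $L-1$ to $L$ copies at most doubles the rank. Finally, Theorem 1 gives $LmT\le5q\le5s$. ∎

Let $\omega_a$ be the exponent of multiplying a $d\times d$ matrix by a $d\times\lceil d^a\rceil$ matrix.

*Corollary 1 (No Polynomial Speed-Up):* Under the hypotheses of Theorem 2, suppose all $k$ windows are hidden, $m=O(d)$, $d/H=d^{o(1)}$, and $kw=\lceil d^a\rceil$ for a fixed $a>0$. Then

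$$s=\Omega\big(L(d^{\omega_a}+kHw^2)\big).$$

A client working alone attains this bound within a factor $d^{o(1)}$, counting all operations.

*Proof:* Write $\mathsf T=\langle d,d,kw\rangle$ and $\varrho=\mathrm R(L\odot\mathsf T)$. Applying the rank decomposition recursively to groups of $L$ products gives $\mathrm R(L\odot\mathsf T^{\otimes j})\le L\lceil\varrho/L\rceil^j$. Letting $j\to\infty$ gives $\lceil\varrho/L\rceil\ge d^{\omega_a}$. Theorems 2 and 1 now supply the two terms.

Locally, one layer takes $d^{\omega_a+o(1)}$ operations for its dense maps and $O(kw^2d)$ for attention. ∎

*Corollary 2 (Classification Token):* If a correct run need only output the first column of each $X^L$, then Theorems 1 and 2 hold with $L$ replaced by $L-1$ throughout.

*Proof:* The columnwise argument of Lemma 1 puts the first column of $X^{L-1}P^h$ in $\mathcal A$. By (3), all moments $M_a$ of that query lie in $\mathcal A$. The Hankel matrix $(M_{a+b})_{0\le a,b<w}$ is invertible, because the keys are distinct and the probabilities are positive. The moments therefore determine the coefficients of $\prod_j(z-\kappa_j)$ by linear equations over $\mathcal A$.

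It follows that $\kappa_j\in\mathcal A$. Differentiating in $K^h$ gives $X^{L-1}$, so Lemma 1 holds for the first $L-1$ layers. Correctness was used nowhere else. ∎

## IV. EVALUATION

We examine the bounds through two research questions (RQs).

### A. RQ1: How Tight Is the Law?

*1) Zero Leakage:* For $\lambda=0$, Theorem 1 gives $q\ge kL\nu$, and local evaluation attains this. In particular, $L\nu$ is the exact number of exponentials and logarithms needed to evaluate the backbone on one window without a server.

*2) Almost Complete Leakage:* Let $L\ge2$. The client can compute $\tilde X^1$ and send all its columns but one. The server evaluates the first feed-forward block on these columns and exponentiates the second-layer scores among them. The messages have rank at most $\bar d(w-1)<n$, so the window is hidden. The cost is

$$q=(L-1)\nu+m+2H(w-1)\le(L-1+2/w)\nu.$$

Thus the constant 4 cannot be replaced by any constant below 1.

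*3) Complete Leakage:* Uploading the window gives $q=0$. The last hidden dimension therefore accounts for all but a bounded number of layers.

### B. RQ2: What Does the Model Cover?

Continuous masks, secret permutations, secret linear maps, and mixing across a batch are all allowed. The work of generating secret preprocessing is charged to the client. One-time masks as in [4] move this work offline without reducing it. The theorems concern individual runs, so they also apply to the correct runs of a protocol that sometimes errs.

Exposure cannot be strengthened to unique recovery, since a client can cheaply shuffle its window among finitely many decoys. Recovery need not be efficient either, which leaves room for cryptographic schemes such as [5]. The results do not cover approximate outputs, protocols correct only on a discrete vocabulary, specially structured weights, or weights concealed from the server.

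## V. CASE STUDY

*1) BERT-Base:* Here $L=H=12$, $d=768$, $m=3072$, and $g=\min\{w-1,58\}$. Substitution into (4) gives $\delta_f+\delta_a<2.5k\nu$ for every $w\ge2$. For generic weights, a client that hides even one dimension of each window must therefore perform more than 79% of the transcendental operations of local evaluation. The constant in Theorem 2 is not optimized and gives no comparable percentage for multiplications.

*2) FSLog:* The window in our model corresponds to the output of FSLog's bottleneck encoder. The small three-layer configuration tested in [1] lies outside our hypotheses. For a deep backbone satisfying Assumption 1, the theorems show that its design cannot be upgraded cheaply within our model. Information-theoretic protection of continuous degrees of freedom must come from discarding or perturbing them before the backbone, unless the client bears most of the backbone's transcendental cost.

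## VI. CONCLUSION AND FUTURE PROSPECTS

For generic BERT backbones in exact real arithmetic, there is almost no gradual tradeoff between irreversibility and offloading. Hiding one dimension of a window costs the exponentials of all but four layers. In the regime of Corollary 1, it also removes every polynomial speed-up. The best constant in place of four lies between one and four and remains open. The main open problem is a finite-precision version relating client work to output error and the number of hidden bits.

## APPENDIX
## PROOF OF LEMMA 5

*Proof:* Extend scalars to the algebraic closure. This does not increase $\varrho$, and the unrestricted tensor has the same rank there as over $\mathbb C$. Let $\mathcal Y$ be the given subspace. The restricted rank is unchanged by the layerwise action $Y^l\mapsto A_lY^lB_l^\top$ of $(\mathrm{GL}_m\times\mathrm{GL}_T)^{L'}$, and by permutations of the layers.

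Borel's theorem [17, Theorem 10.4] states that a connected solvable linear algebraic group acting on a nonempty complete variety has a fixed point. Hence the orbit closure of $\mathcal Y$ in the Grassmannian contains a subspace $\mathcal Y_0$ fixed by all upper triangular $A_l,B_l$.

The diagonal matrices act on the matrix units through distinct characters, so $\mathcal Y_0$ is spanned by matrix units. In each layer, the positions of these units are closed under decreasing either index.

These positions have overall density at least $1/4$. At least $L'/7$ layers therefore have density at least $1/8$. Each such layer contains the top-left $\lceil m/16\rceil\times\lceil T/16\rceil$ block. Otherwise its positions would lie in fewer than $m/16$ rows together with fewer than $T/16$ columns, and its density would be below $1/8$.

Consequently, $7\cdot16^2=1792$ translates of $\mathcal Y_0$ under row, column, and layer permutations span the whole space. Spanning is an open condition, so the same holds for some subspace in the orbit of $\mathcal Y$. Decompose the second argument linearly among these translates, apply a rank-$\varrho$ algorithm to each part, and add the results. ∎
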